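\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}

\title{\bf Distribution Regression: A Corrected Limit Theorem\\
with a First-Derivative Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distribution regression estimates the slope of a linear model by maximizing a
kernel likelihood of the residuals. The main theorem of Chen, Ma and Zhou (2017)
asserts that this estimator is asymptotically normal and efficient. We show that
the theorem is false as printed: its covariance matrix is wrong for uncentered
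predictors, and its bandwidth condition does not ensure $\sqrt n$-consistency.
We correct both points and give a short proof of the resulting theorem, for
smooth kernels and $p$-dimensional predictors with $p+5$ moments. The proof
differentiates the kernel likelihood only once. It treats the global maximizer,
uses no trimming, and replaces analyticity of the error density by finite Fisher
information.
\end{abstract}

\begin{quote}
\noindent{\sl MSC2020 subject classifications}: Primary 62J05; secondary 62G20
\end{quote}

\section{Introduction}

Consider independent observations from the linear model
\begin{equation}\label{model}
Y_i=\nu+x_i^\top\beta_0+\eps_i,\qquad i=1,\dots,n,
\end{equation}
where the $(x_i,\eps_i)$ are copies of $(x,\eps)\in\R^p\times\R$, the dimension
$p$ is fixed, and $\eps$ is independent of $x$ with unknown density $f$. A
natural substitute for maximum likelihood is to replace $f$, at each trial slope,
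by a kernel estimate built from the residuals at that slope. Chen, Ma and Zhou
\cite{CMZ} call this distribution regression. Their Theorem~2 states that, under
eight conditions which we call C1--C8, the maximizer satisfies
\begin{equation}\label{claim}
\sqrt n(\widehat\beta-\beta_0)\xrightarrow{d}
N\big(0,\{I_fE(xx^\top)\}^{-1}\big),\qquad I_f=\int f'^2/f .
\end{equation}

Efficient estimation with an unknown error density goes back to Stone
\cite{Stone} and Bickel \cite{Bickel}; see also Schick \cite{Schick}. Kernel
likelihoods and entropies of residuals were studied by Wolsztynski, Thierry and
Pronzato \cite{WTP}, by Yuan and De Gooijer \cite{YD}, who state an efficiency
theorem, and in a two-step form by Yao and Zhao \cite{YZ}. The closest recent
result is Theorem~2 of Liu and Mu \cite{LM}, on the same estimator in a finite
impulse response model. It assumes a density that is bounded below on its support
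and has at least seven derivatives, a higher-order kernel, and a bandwidth
exponent between $1/8$ and $1/6$. Xu et al.\ \cite{Xu} treat a single-index
version with Gaussian design and Gaussian-mixture errors, by expanding the score
and the Hessian.

The assertion \eqref{claim} cannot be proved under C1--C8, because it is false.
The argument in \cite{CMZ} treats the kernel estimate as an estimate of $f$ at
every slope, whereas it estimates the density of the residual at that slope. We
give two counterexamples and prove a corrected theorem. Remark~\ref{scope} says
which changes in the statement are forced and which come from our method.

The proof views the kernel likelihood as a function $H$ of the vector of
residuals, and has two steps. First, counting residuals in intervals shows that
$\nabla H$ is close in mean square to the vector of true scores. Second,
\emph{any} function of the residuals whose gradient is small in mean square is
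negligible for estimating the slope (Lemma~\ref{lem4}). Thus $H$ may be replaced
by a smooth sum of independent terms. There is no Hessian of $H$ to estimate, no
$U$-statistic expansion, and no complex analysis.

Several ingredients are borrowed. Lemma~\ref{lem1} is a version of the covering
argument of Devroye and Wagner \cite{DW}. Conditioning on the residuals to exploit
centered predictors is familiar in adaptive estimation \cite{Bickel,Schick}, and
the residual gradient, with a related conditioning argument, appears in
\cite{Xu}. Moments of order greater than $p$ give uniformity in the parameter, as
in Ibragimov and Has'minskii \cite{IH}. Consistency rests on the fact that
convolution increases entropy, as in \cite{WTP}.

Section~\ref{sec2} states the results and Section~\ref{sec3} presents the
counterexamples. The proofs are in the Appendix. The results of \cite{CMZ} on
growing dimension and penalization are not considered.

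\section{Distribution Regression}\label{sec2}

For a kernel $K$, a nonrandom bandwidth $h=h_n$ and $e\in\R^n$, put
\begin{equation}\label{defH}
\hat f(y)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{y-e_j}{h}\Big)+n^{-1000},
\qquad H(e)=\sum_{i=1}^n\log\hat f(e_i).
\end{equation}
The criterion of \cite{CMZ} is
$\ell_{nh}(\beta)=H(Y_1-x_1^\top\beta,\dots,Y_n-x_n^\top\beta)$. Let
$\Omega\subset\R^p$ contain $\beta_0$ in its interior, and let $\widehat\beta$ be
any measurable maximizer of $\ell_{nh}$ over $\Omega$, defined arbitrarily when
there is none. Both $\Omega=\R^p$ and the small balls used in the proofs of
\cite{CMZ} are allowed. Write $\psi=f'/f$, $\Sigma=\operatorname{Var}(x)$ and
$\br u=1+\|u\|$, and let $0/0=0$.

\begin{condition}\label{c1}
$K$ is a probability density with mean zero, $K(0)>0$, $K'$ is Lipschitz, and
$K(u)+K'(u)^2/K(u)+|K''(u)|\le C\br u^{-9}$ almost everywhere.
\end{condition}

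\begin{condition}\label{c2}
$f$ is absolutely continuous and $I_f<\infty$. For some $\kappa_0>0$ and $k>1$,
\[
P\Big(\min_{\|t\|\le\kappa_0}f(\eps-x^\top t)\le z\Big)\le Cz^{1/k},\qquad z>0 .
\]
\end{condition}

\begin{condition}\label{c3}
$\Sigma$ is positive definite and $E\|x\|^{p+5}<\infty$.
\end{condition}

\begin{theorem}\label{thm1}
Assume Conditions \ref{c1}--\ref{c3}, $h\to0$ and $nh/\log n\to\infty$. For every
$\kappa>0$ there is $c>0$ such that
\[
P\Big(\sup_{\|\beta-\beta_0\|\ge\kappa}\ell_{nh}(\beta)
\le\ell_{nh}(\beta_0)-cn\Big)\to1 .
\]
Hence a maximizer exists with probability tending to one, and
$\widehat\beta\to\beta_0$ in probability.
\end{theorem}

For asymptotic normality, the bandwidth has to be tied to the tails of $f$.

\begin{condition}\label{c4}
$h\to0$ and $nh^{2k+1}/(\log n)^{2k}\to\infty$, with $k$ as in
Condition~\ref{c2}.
\end{condition}

\begin{theorem}\label{thm2}
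Under Conditions \ref{c1}--\ref{c4}, with $\bm J=I_f\Sigma$,
\[
\sqrt n(\widehat\beta-\beta_0)
=-\bm J^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi(\eps_i)(x_i-Ex)+o_p(1)
\xrightarrow{d}N(0,\bm J^{-1}).
\]
In particular, \eqref{claim} holds when $Ex=0$.
\end{theorem}

The matrix $\bm J$ is the information for the slope when $f$ is known and $\nu$
is not, so $\widehat\beta$ is efficient.

\begin{remark}
Condition~\ref{c1} holds for the Gaussian, logistic and biweight kernels. Let $x$
be bounded or Gaussian and $h=n^{-a}$. For normal, finite normal mixture and
Laplace errors, every $k>1$ is admissible, so Theorem~\ref{thm2} covers
$0<a<1/3$. For Student errors with $r$ degrees of freedom, $k=1+1/r$ and the
range is $0<a<r/(3r+2)$.
\end{remark}

\begin{remark}\label{scope}
The hypotheses compare with those of \cite{CMZ} as follows.

(a) Nothing is added on the error law. Condition~\ref{c2} is contained in C3 and
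C7, with absolute continuity understood, as it is in the proofs of \cite{CMZ}.
The second-derivative, envelope and analyticity assumptions are dropped.

(b) Changes to the covariance and to the bandwidth condition are forced by
Examples \ref{ex1} and \ref{ex2}. We do not prove that the exponent $2k+1$ is
optimal.

(c) Some strengthening of C1 is forced, since it allows $K\equiv0$. The
smoothness and decay in Condition~\ref{c1} are, however, restrictions of our
proof. For instance, the Epanechnikov kernel is not covered.

(d) The moment assumption is automatic if the complex extension of $f$ in C6 is
holomorphic where it is evaluated. Indeed, for unbounded $x$, C6 bounds $f'$
uniformly on discs with bounded centers and arbitrarily large radii, which
Liouville's theorem rules out. For the piecewise extensions that \cite{CMZ} also
permits, it is an additional assumption.
\end{remark}

\section{Counterexamples}\label{sec3}

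Both examples have $p=1$ and satisfy C1--C8, as checked at the end of the
Appendix.

\begin{example}\label{ex1}
Let $\eps$ be normal, $x$ uniform on $[-1,1]$, $K$ Gaussian and $h=n^{-1/5}$.
Replacing $(x_i,Y_i)$ by $(x_i+1,Y_i+\beta_0)$ gives another instance of
\eqref{model} with the same function $\ell_{nh}$. But $Ex^2$ changes from $1/3$
to $4/3$, so \eqref{claim} cannot hold in both models.
\end{example}

\begin{example}\label{ex2}
Let $f(y)\propto(1+y^2)^{-5/9}$, $x$ uniform on $[-1,1]$, $K$ the logistic
density and $h=n^{-1/7}$. Then, for every $b>0$,
\begin{equation}\label{nomax}
\limsup_{n\to\infty}P\big(\ell_{nh}\text{ has a local maximum in }
|\beta-\beta_0|\le b/\sqrt n\big)\le\tfrac12 .
\end{equation}
So no choice of local maximizer is $\sqrt n$-consistent, although $Ex=0$. The
reason is that isolated pairs of residuals in the tails dominate the score.
\end{example}

\appendix
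\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The theorems follow from four lemmas. We use three standard inequalities.

\begin{itemize}
\item \emph{Vapnik--Chervonenkis} \cite[Theorem 5.1]{BBL}. Let $P_n$ be the
empirical law of an i.i.d.\ sample from $P$. If a class of sets picks out at most
$N$ subsets of any $2n$ points, then each of $\sup_A(PA-P_nA)/\sqrt{PA}$ and
$\sup_A(P_nA-PA)/\sqrt{P_nA}$ exceeds $a>0$ with probability at most
$4Ne^{-na^2/4}$.
\item \emph{Rosenthal} \cite{Ros}. For independent centered $\xi_i\in\R^p$ and
$q\ge2$,
\[
E\Big\|\sum\xi_i\Big\|^q\le C_{p,q}\Big\{\Big(\sum E\|\xi_i\|^2\Big)^{q/2}
+\sum E\|\xi_i\|^q\Big\}.
\]
\item \emph{Morrey} \cite[Section 4.5.3]{EG}. For $G\in C^1(\R^p)$, $q>p$ and
$\|u\|\le r$,
\[
|G(u)-G(0)|\le C_{p,q}\,r
\Big(r^{-p}\int_{\|v\|\le r}\|\nabla G(v)\|^q\,dv\Big)^{1/q}.
\]
\end{itemize}

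Put $X=x-Ex$, $X_i=x_i-Ex$ and $e_i=e_i(t)=\eps_i-X_i^\top t$. Since $H$ depends
only on differences, $\ell_{nh}(\beta_0+t)=H(e(t))$. From now on $\hat f$ is built
from $e(t)$. The $e_i$ are i.i.d.\ with density
\[
g(y)=g_t(y)=Ef(y+X^\top t),\qquad\text{and we write } s=\sqrt g .
\]
By Fubini's theorem, $g'(y)=Ef'(y+X^\top t)$, so
$(g'/g)(e_1)=E\{\psi(\eps_1)\mid e_1\}$. Thus $g$ has Fisher information at most
$I_f$. Consequently $s$ is locally absolutely continuous,
$\|g\|_\infty\le\|g'\|_1\le I_f^{1/2}$, and Jensen's inequality gives, for bounded
$\phi$,
\begin{equation}\label{jensen}
4\|s'-\phi s/2\|_2^2\le E\{\psi(\eps_1)-\phi(e_1)\}^2 .
\end{equation}

The sets $\{(X,\eps):\eps-X^\top t\in A\}$, with $A$ an interval, are
intersections of two half-spaces, so $N$ is polynomial in $n$ for this class.
Take $\lambda=C_0\log n/(nh)$ with $C_0$ large. The Vapnik--Chervonenkis
inequality gives an event $\mathcal E_n$ with $P(\mathcal E_n)\to1$, on which
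\begin{equation}\label{vc}
\bigg|\Big(\frac{\#\{i:e_i(t)\in A\}}n\Big)^{1/2}
-\Big(\int_Ag_t\Big)^{1/2}\bigg|\le\sqrt{\lambda h}
\quad\text{for all $t\in\R^p$ and all intervals $A$.}
\end{equation}
Below, $C$ may depend on $K$ and on the law of $(x,\eps)$. It never depends on
$n$, $t$ or the auxiliary functions $\phi$, $G$, $T$.

\begin{lemma}\label{lem1}
Under Condition \ref{c1}, every locally absolutely continuous $G\ge0$ satisfies
\[
\frac1n\sum_{i=1}^n\frac{G(e_i)}{\hat f(e_i)}\le C\int(G+h|G'|).
\]
\end{lemma}

\begin{proof}
Choose $a>0$ with $K\ge K(0)/2$ on $[-a,a]$, and partition $\R$ into intervals
$A$ of length $ah$. If $A$ contains $m\ge1$ residuals, then
$\hat f\ge mK(0)/(2nh)$ at each of them. Together they contribute at most
$2h\sup_AG/K(0)$, and $\sup_AG\le(ah)^{-1}\int_AG+\int_A|G'|$.
\end{proof}

The next lemma is a deterministic consequence of \eqref{vc}. Fix
$\phi\in C_c^\infty(\R)$, which will be an approximation of $\psi$. Set
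$\sigma=\phi s/2$, $\rho=|s'-\sigma|+h|\sigma'|$ and
\begin{equation}\label{defD}
D(y)^2=\lambda+h^4\phi(y)^4g(y)+h^2\int\br v^{-2}\rho(y+hv)^2\,dv .
\end{equation}

\begin{lemma}\label{lem2}
Assume Condition \ref{c1}, $h\|\phi\|_\infty\le1$ and $n^{-1000}\le\lambda$. On
$\mathcal E_n$, for all $t$, $y$ and $i$,
\[
|\hat f(y)-g(y)|\le C\{s(y)D(y)+D(y)^2\},\qquad
\{\partial_iH(e)-\phi(e_i)\}^2\le\frac{CD(e_i)^2}{h^2\hat f(e_i)} .
\]
\end{lemma}

\begin{proof}
Fix $y$. We write $g,s,D$ for their values at $y$ when no argument is shown.
Implied constants depend only on $K$. Put
\[
\theta=h\phi(y),\quad R=sD+D^2,\quad
\mu=\frac1{nh}\sum_j\delta_{(e_j-y)/h},\quad F(v)=\hat f(y+hv).
\]
Then $|\theta|\le1$, $g\theta^2\le R$ and $F=K*\mu+n^{-1000}$. If $y=e_i$,
differentiating \eqref{defH} gives
\begin{equation}\label{grad}
h\,\partial_iH(e)=\frac{F'(0)}{F(0)}-\Gamma,\qquad
\Gamma=\int\frac{K'(v)}{F(v)}\,\mu(dv).
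\end{equation}

We first show that $\mu$ is close to the measure $g\,(1+\theta v)\,dv$. By
Taylor's formula and the Cauchy--Schwarz inequality,
\[
\Big|s(y+hv)-s(y)\Big(1+\frac{\theta v}2\Big)\Big|
=\Big|\int_y^{y+hv}\{(s'-\sigma)(z)+(y+hv-z)\sigma'(z)\}\,dz\Big|
\le D\br v^{5/2}.
\]
For an interval $A\subset[-u,u]$, \eqref{vc} and the triangle inequality in
$L^2(A)$ therefore give
$\mu(A)^{1/2}=s\,\|1+\theta v/2\|_{L^2(A)}+O(D\br u^3)$. Squaring,
\[
\mu(A)=g\int_A(1+\theta v)\,dv+O(R\br u^6).
\]
Integrate by parts on each half-line. For locally absolutely continuous $G$ with
$G(v)=O(\br v^{-8})$, we obtain
\begin{equation}\label{test}
\int G\,d\mu=g\int G(v)(1+\theta v)\,dv+O(R)\int|G'(v)|\br v^6\,dv .
\end{equation}

Taking $G=K(v-\cdot)$, $G=K'(-\cdot)$ and $G=\br\cdot^{-9}$ in turn yields
\begin{equation}\label{Fest}
F(v)=g\,(1+\theta v)+O(R\br v^6),\quad F'(0)=g\theta+O(R),\quad
\frac{F'(0)^2}{F(0)}=O(g+R).
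\end{equation}
The last bound uses $F'(0)^2\le F(0)\int(K'^2/K)(-v)\,\mu(dv)$.

Lemma~\ref{lem1} with $G=\br{(\cdot-y)/h}^{-2}$ gives
$\int\br v^{-2}\mu(dv)/F(v)\le C$, so $\Gamma=O(1)$. Moreover,
\[
g\Gamma=\int K'(v)(1-\theta v)\,\mu(dv)
+\int K'(v)\{g-(1-\theta v)F(v)\}\frac{\mu(dv)}{F(v)}=O(R).
\]
Here the first integral is $O(R)$ by \eqref{test}, because
$\int K'(v)(1-\theta^2v^2)\,dv=0$. In the second, the expression in braces is
$O(R\br v^7)$ by \eqref{Fest}, and $|K'(v)|\le C\br v^{-9}$.

The first claim is \eqref{Fest} at $v=0$. By \eqref{grad}, the second is
\[
F(0)\{F'(0)/F(0)-\theta-\Gamma\}^2=O(D^2).
\]
Let $c_0>0$ be a small constant. If $D\le c_0s$, then $g/2\le F(0)\le2g$, and both
$F'(0)/F(0)-\theta$ and $\Gamma$ are $O(D/s)$. If $D>c_0s$, then $F(0)$ and
$F'(0)^2/F(0)$ are $O(D^2)$, while $\theta$ and $\Gamma$ are bounded. The claim
follows in both cases.
\end{proof}

\begin{lemma}\label{lem3}
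Assume Conditions \ref{c1}--\ref{c4}. Let $\delta_n\to0$, fix
$\phi\in C_c^\infty(\R)$, and put $\eta^2=E\{\psi(\eps)-\phi(\eps)\}^2$. Then
\[
\sup_{\|t\|\le\delta_n}\frac1n\sum_{i=1}^n
\{\partial_iH(e(t))-\phi(e_i(t))\}^2\le C\eta^2+o_p(1).
\]
\end{lemma}

\begin{proof}
Average the second bound of Lemma~\ref{lem2} over $i$, and treat the three terms
of \eqref{defD} separately. All estimates are uniform in $\|t\|\le\delta_n$.

The function $G(y)=\int\br v^{-2}\rho(y+hv)^2dv$ satisfies $h|G'|\le2G$ and
$\int G=2\|\rho\|_2^2$. By Lemma~\ref{lem1}, the third term contributes at most
$C\|\rho\|_2^2$. This is at most $C\eta^2+o(1)$ by \eqref{jensen}, since $\phi$ is
Lipschitz and $\|\sigma'\|_2$ is bounded in $t$. The second term contributes
$O(h^2)$, by Lemma~\ref{lem1} with $G=g$.

For the first term, let $z=1/(nh)$. Condition~\ref{c2} gives
\[
\int\min(f,z)=\int_0^1P\{f(\eps)<z/v\}\,dv\le Cz^{1/k},\qquad
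\int_{f<z}|f'|\le\big(I_fP\{f(\eps)<z\}\big)^{1/2}\le Cz^{1/(2k)}.
\]
Apply Lemma~\ref{lem1} to $G=\min\{f(\cdot-t^\top Ex),z\}$. For the indices with
$G(e_i)<z$, use $\hat f(e_i)\ge K(0)z$ instead. Then
\[
\frac1n\sum_i\frac z{\hat f(e_i)}\le C(z^{1/k}+hz^{1/(2k)})
+\frac Cn\,\#\Big\{i:\min_{\|u\|\le\kappa_0}f(\eps_i-x_i^\top u)\le z\Big\}.
\]
The last summand is $O_p(z^{1/k})$, and Condition~\ref{c4} says that
$z^{1/(2k)}=o(h/\log n)$. So the right side is $o_p(h^2/\log n)$. As
$\lambda=C_0z\log n$, the first term of \eqref{defD} contributes $o_p(1)$.
\end{proof}

The last lemma does not involve the kernel.

\begin{lemma}\label{lem4}
Assume Conditions \ref{c2} and \ref{c3}. For every nonrandom $T\in C^1(\R^n)$
there is a random variable $V\ge0$ with $EV\le C$ such that, for
$\delta\ge n^{-1/2}$,
\[
\sup_{\|t\|\le\delta}\frac{|T(e(t))-T(e(0))|}{1+n\|t\|^2}
\le V\sup_{\|t\|\le\delta}\frac{\|\nabla T(e(t))\|}{\sqrt n}.
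\]
\end{lemma}

\begin{proof}
Let $q=p+3$, and fix $t=u/\sqrt n$. The point is that $X_i$ is nearly independent
of $e_i$. The law of $(e_1,X_1)$ has density $L(y,w)=f(y+w^\top t)/g(y)$ with
respect to the product $Q$ of its marginals. Since $b\mapsto(\sqrt a-\sqrt b)^2$
is convex,
\[
\int\{\sqrt{L(y,w)}-1\}^2g(y)\,dy
\le E\big\|\sqrt f(\cdot+w^\top t)-\sqrt f(\cdot+X^\top t)\big\|_2^2
\le\frac{I_f}4E\{(w-X)^\top t\}^2 .
\]
As $E\|X\|^{q+2}<\infty$, it follows that
\begin{equation}\label{hell}
E_Q\{\br{X_1}^q(\sqrt L-1)^2\}\le C\|t\|^2 .
\end{equation}

Write $L_i=L(e_i,X_i)$ and $X_i=\xi_i+\zeta_i$, where
\[
\xi_i=X_i1_{L_i\le2}-m_i,\qquad\zeta_i=X_i1_{L_i>2}+m_i,\qquad
m_i=E(X_i1_{L_i\le2}\mid e_i).
\]
Given $e$, the $\xi_i$ are independent and centered, with
$E(\|\xi_i\|^q\mid e)\le C$. Since $EX=0$, we have
$m_1=E_Q\{X_1(L1_{L\le2}-1)\mid e_1\}$. The elementary bounds
\[
|L1_{L\le2}-1|\le\min\{1,3|\sqrt L-1|\},\qquad L1_{L>2}\le12(\sqrt L-1)^2
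\]
show that $m_1$ is bounded and, together with \eqref{hell}, that
$E\|\zeta_1\|^j\le C\|t\|^2$ for $2\le j\le q$. Thus $S=\sum_i\|\zeta_i\|^2$ has
$ES\le C\|u\|^2$, and Rosenthal's inequality gives
$E|S-ES|^{q/2}\le C\br u^{q/2}$.

Let $a=\nabla T(e)/\|\nabla T(e)\|$. This is a function of $e$ with $\|a\|\le1$.
By the Cauchy--Schwarz inequality,
\[
Z(u):=\Big\|\sum_ia_iX_i\Big\|
\le C\|u\|+\Big\|\sum_ia_i\xi_i\Big\|+|S-ES|^{1/2}.
\]
Rosenthal's inequality, conditionally on $e$, bounds the $q$th moment of the
middle term by a constant. Hence $W(u)=(Z(u)-C\|u\|)_+$ satisfies
$EW(u)^q\le C\br u^{q/2}$, and
\[
V_0=\int_{\R^p}W(u)^q\br u^{-q-p}\,du\qquad\text{has}\qquad EV_0\le C .
\]
For all $r\ge1$ simultaneously,
$(r^{-p}\int_{\|u\|\le r}Z^q)^{1/q}\le Cr(1+V_0)^{1/q}$.

The gradient of $u\mapsto T(e(u/\sqrt n))$ has norm
$Z(u)\|\nabla T(e(u/\sqrt n))\|/\sqrt n$. Morrey's inequality with
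$r=\max(1,\|u\|)$ now proves the lemma, with $V=C(1+V_0)^{1/q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Work on $\mathcal E_n$ and take $\phi=0$ in Lemma~\ref{lem2}. Then
$D^2\le\lambda+hI_f/4$, so $\sup_{t,y}|\hat f(y)-g(y)|\to0$. Fix
$\delta\in(0,1)$. The function $\log(g+\delta)$ has total variation at most
$I_f^{1/2}/\delta$. By \eqref{vc}, the empirical distribution function of the
$e_i$ is within $2\sqrt{\lambda h}$ of the true one. Hence, for large $n$ and
uniformly in $t$,
\[
n^{-1}H(e(t))\le n^{-1}\sum_i\log\{g(e_i)+\delta\}=\int g\log(g+\delta)+o(1).
\]
With $c_1=1/(2+2\|f\|_\infty)$, the map $z\mapsto z\log(z+\delta)-c_1z^2$ is
convex on $[0,\|f\|_\infty]$. Jensen's inequality gives
\[
\int g\log(g+\delta)\le\int f\log(f+\delta)-c_1\gamma(t),
\]
where, with $X'$ an independent copy of $X$,
\[
\gamma(t)=\|f\|_2^2-\|g\|_2^2=\tfrac12E\|f(\cdot+(X-X')^\top t)-f\|_2^2 .
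\]
The function $a\mapsto\|f(\cdot+a)-f\|_2$ is continuous, is positive for
$a\ne0$, and has a positive limit at infinity. By Condition~\ref{c3} and the
Paley--Zygmund inequality, there is $c_2>0$ with
$P\{|(X-X')^\top t|\ge c_2\|t\|\}\ge c_2$ for all $t$. Therefore
$\inf_{\|t\|\ge\kappa}\gamma(t)>0$.

At $t=0$, the inequality $\log z\le z-1$ gives
\[
\frac1n\sum_i\log f(\eps_i)-\frac1nH(e(0))
\le\frac1n\sum_i\frac{f(\eps_i)}{\hat f(\eps_i)}-1
\le C\int\min(f,\delta)+o(1).
\]
In the last step we used uniform convergence for the terms with
$f(\eps_i)>\delta$, and Lemma~\ref{lem1} with $G=\min(f,\delta)$ for the others.
Condition~\ref{c2} implies $E|\log f(\eps)|<\infty$, so the first average tends
to $\int f\log f$. As $\delta\downarrow0$, we have $\int\min(f,\delta)\to0$ and
$\int f\log(f+\delta)\to\int f\log f$. A sufficiently small $\delta$ gives the
theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
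By Theorem~\ref{thm1}, choose $\delta_n\to0$ with $\delta_n\ge n^{-1/4}$ and
$P(\|\widehat\beta-\beta_0\|\le\delta_n)\to1$. Let
$\Delta_n=-n^{-1/2}\sum_i\psi(\eps_i)X_i$, which converges in law to
$N(0,\bm J)$. We claim that
\begin{equation}\label{lan}
r_n:=\sup_{\|u\|\le\sqrt n\delta_n}
\frac{|\ell_{nh}(\beta_0+u/\sqrt n)-\ell_{nh}(\beta_0)
-u^\top\Delta_n+\frac12u^\top\bm Ju|}{1+\|u\|^2}=o_p(1).
\end{equation}

Take $\phi$ and $\eta$ as in Lemma~\ref{lem3}, let $\Phi'=\phi$, and write
$H(e)=\sum_i\Phi(e_i)+T(e)$. By Lemmas \ref{lem3} and \ref{lem4}, the increment of
$T$ contributes at most $C\eta V+o_p(1)$ to $r_n$. Taylor's formula and the law of
large numbers show that, uniformly over the range in \eqref{lan}, the increment of
$\sum_i\Phi(e_i)$ equals
\[
-\frac{u^\top}{\sqrt n}\sum_i\phi(\eps_i)X_i
+\frac12E\phi'(\eps)\,u^\top\Sigma u+o_p(\|u\|^2).
\]
Here $E\phi'(\eps)=-E(\phi\psi)(\eps)$ is within $\eta I_f^{1/2}$ of $-I_f$, and
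$E\|n^{-1/2}\sum_i(\phi-\psi)(\eps_i)X_i\|\le C\eta$. By Markov's inequality,
$\limsup_nP(r_n>a)\le C\eta/a$ for every $a>0$. Since $C_c^\infty(\R)$ is dense in
$L^2(f)$, we can make $\eta$ arbitrarily small, which proves \eqref{lan}.

Put $\hat u=\sqrt n(\widehat\beta-\beta_0)$ and $u^*=\bm J^{-1}\Delta_n=O_p(1)$.
With probability tending to one, both lie in the range of \eqref{lan}, and the
criterion is at least as large at $\hat u$ as at $u^*$. Then
\[
\tfrac12(\hat u-u^*)^\top\bm J(\hat u-u^*)
\le r_n(2+\|\hat u\|^2+\|u^*\|^2)
\le r_n(2+3\|u^*\|^2+2\|\hat u-u^*\|^2).
\]
As $\bm J$ is positive definite, $\hat u-u^*=o_p(1)$.
\end{proof}

The remaining arguments concern only the counterexamples.

\begin{proof}[Proof of \eqref{nomax}]
Let $c_i=\partial_iH(e(0))$ and $c=(c_1,\dots,c_n)$. Put
$U(u)=\frac d{du}\ell_{nh}(\beta_0+u/\sqrt n)$, so that
$U(0)=-n^{-1/2}\sum_ic_ix_i$. The logistic kernel satisfies $|K^{(j)}|\le CK$ for
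$j\le3$. By \eqref{grad}, Lemma~\ref{lem1} and direct differentiation,
\begin{equation}\label{crude}
\max_i|c_i|\le C/h,\qquad\|U''\|_\infty\le Cn^{-1/2}h^{-3}\to0 .
\end{equation}

We first show that $\|c\|^2/n\to\infty$ in probability. Let
$M=\lceil n^{9/10}\rceil$, so that $f\asymp1/n$ on $[M,2M]$. Divide this interval
into $M$ unit cells. Call a cell good if it contains exactly two errors, both in
its middle third, at distance $ah$ for some $a\in[1,2]$. Each cell is good with
probability of order $h$. The number of good cells thus has mean of order
$Mh\gg\sqrt n$. Changing one error changes this number by at most two, so its
variance is $O(n)$ by the Efron--Stein inequality. For the left point of a good
cell, \eqref{grad} gives
\[
hc_i=\frac{2K'(-a)}{K(0)+K(a)}+o(1)
\]
uniformly, because all other errors contribute $O(ne^{-1/(3h)})$ to the kernel
sums. Hence, with probability tending to one, $\|c\|^2$ is at least a constant
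multiple of $M/h\ge n^{73/70}$.

Next, $\sum_ic_i\psi(\eps_i)=o_p(\sqrt n\|c\|)$. To see this, apply
Lemma~\ref{lem2} with $t=0$ and $\phi=0$. Here $s'$ is bounded and
$\lambda=o(h^2)$, so $D=O(h)$ and $\max_{|\eps_i|\le B}|c_i|=O_p(1)$ for each
fixed $B$. These indices contribute $O_p(n)=o_p(\sqrt n\|c\|)$. The others
contribute at most $\sqrt n\|c\|\sup_{|y|>B}|\psi(y)|$, and $\psi$ vanishes at
infinity.

Conditionally on the errors, Lindeberg's theorem and \eqref{crude} now show that
$(\sum_ic_ix_i/\|c\|,\Delta_n)$ converges to a pair of independent, centered,
nondegenerate normal variables. Regard $c$ and $U(0)$ as statistics computed from
the $x_i$ and $Y_i-x_i\beta_0$. The model with $f$ and $\nu$ known is locally
asymptotically normal with central sequence $\Delta_n$. By Le Cam's third lemma
\cite[Theorem 7.2 and Example 6.7]{vdV}, the asymptotic independence implies that
$\sum_ic_ix_i/\|c\|$ keeps its limit law when the true slope is
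$\beta_0-b/\sqrt n$. By contiguity, $\|c\|/\sqrt n$ still tends to infinity. The
law of $U(0)$ under this slope is the law of $U(b)$ under $\beta_0$. Therefore
$P\{U(b)>1\}\to1/2$.

On the other hand, a local maximum at $\hat u\in[-b,b]$ has $U(\hat u)=0$ and
$U'(\hat u)\le0$. It forces $U(b)\le2b^2\|U''\|_\infty$, which is less than one
for large $n$ by \eqref{crude}.
\end{proof}

\begin{proof}[Verification of C1--C8 in Examples \ref{ex1} and \ref{ex2}]
Both kernels are smooth and decay exponentially or faster, together with their
derivatives, which gives C1. Condition C2 asks for $\alpha\in(0,1/2)$ with
$n^{1-\alpha}h/\log n\to\infty$ and $n^\alpha h^2\to0$; take $\alpha=1/4$.

The predictor is bounded and has a density. For small $\kappa_0$ and complex
$|\beta-\beta_0|\le\kappa_0$, the point $w=\eps-x(\beta-\beta_0)$ lies in a narrow
strip around $\R$. On that strip, $f$ is holomorphic and zero-free, and $f'$ and
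$f''$ are bounded. Also $|\log f(w)|+|(f'/f)(w)|$ is at most $C\br\eps^2$ in
Example~\ref{ex1} and at most $C\log(2+|\eps|)$ in Example~\ref{ex2}. These
envelopes are integrable. They give the integrability, analyticity and
differentiation under the expectation required in C4--C8. The Fisher information
is finite and positive, and the strict Kullback--Leibler inequality in C4 follows
from Jensen's inequality. Finally, $P(\min_\beta|f(w)|\le z)=O(z^{1/10})$ in both
examples, so the probability bounds in C3 and C6 hold with $k=11$.

We have read the second-derivative identities of C7 with $\log f$ in place of the
printed $f$. Read literally, they require $\int f'^2/f=\int f'^2$. The two sides
scale differently, so this can be arranged by rescaling $\eps$, which affects
neither counterexample.
\end{proof}

\end{document}
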